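# Bi-Objective Online Submodular Allocations: A Short Proof of the Exact Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

Online allocation systems are often judged by two metrics at once. For agents with two monotone submodular valuations and items arriving in adversarial order, Esfandiari, Korula and Mirrokni showed that a randomized greedy rule is $(\frac{p}{1+p},\frac{1-p}{2-p})$-competitive in expectation. Their main technical theorem says that no polynomial-time algorithm does much better unless $RP=NP$. It rests on the hardness of approximating maximum coverage and on a factor-revealing analysis.

We give a short proof that uses one explicit coverage instance and the AM–GM inequality. It needs no complexity assumption, and it shows that their rule is exactly optimal. For $\alpha,\beta\in[0,1)$, an algorithm that is $(\alpha,\beta)$-competitive in expectation against an oblivious adversary, for every number of agents, exists if and only if
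$$\frac1{1-\alpha}+\frac1{1-\beta}\le 3 .$$

## 1 Introduction

In online resource allocation, each item must be given to an agent before the later items are seen. Internet advertising is the standard example: the items are page views, the agents are advertisers, and submodular valuations express the declining worth of further impressions. A publisher who tracks two metrics, such as clicks and conversions, would like one allocation that secures an $\alpha$ fraction of the optimum in the first and a $\beta$ fraction in the second.

Esfandiari, Korula and Mirrokni [3] formalized this as bi-objective online submodular welfare maximization (SWM). Their main result has two parts.

- **Algorithm** [3, Theorem 2.3]. For each $p\in(0,1)$, there is a $(\frac p{1+p},\frac{1-p}{2-p})$-competitive randomized algorithm.
- **Hardness** [3, Theorem 2.5]. If $RP\ne NP$, then for each $\gamma\in[0,1]$, no polynomial-time algorithm has $\alpha>\frac{1/2+\gamma^2/6}{1+\gamma^2}$ and $\beta>\gamma\alpha$, even for coverage valuations.

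The first part follows from a short charging argument. The difficulty lies in the second.

**Our contributions.** We prove the hardness theorem from first principles, in a stronger form. Theorem 2.3 below shows that, when the number of agents is unrestricted, an $(\alpha,\beta)$-competitive algorithm must satisfy $\frac1{1-\alpha}+\frac1{1-\beta}\le3$. This holds for coverage valuations and for randomized algorithms with unlimited running time. The bound of [3] follows by a few lines of algebra (Corollary 2.4). We also include the analysis of their algorithm, so that both parts are proved here.

The route in [3] has four layers:

1. Feige's PCP-based hardness theorem for maximum coverage [4].
2. Its conversion, by Kapralov, Post and Vondrák [10], into a bound on the welfare that an efficient algorithm can extract from a given number of items.
3. An online instance assembled from copies of the hard offline instance, called super edges.
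4. A factor-revealing analysis of that instance, which the proceedings version omits.

We use none of them. Our valuation is defined in one line, its properties follow from independent coin tosses, and one application of AM–GM gives the whole curve.

**Related Work.** The greedy algorithm is $1/2$-competitive for a single objective [6]. Kapralov et al. [10] showed that this is optimal in polynomial time unless $RP=NP$. In their instance, inspired by Karp, Vazirani and Vazirani [11], items come in stages and random agents drop out after each stage. We keep the stages and the idea of bounding an agent's value by its load. What drops out in our instance is a part of each agent's universe. Bi-objective online matching was studied earlier in [2, 9].

The idea of hiding one good element in each block of the input, indistinguishable from the others until later blocks arrive, is not ours. It appears in the streaming lower bounds of Huang, Kakimura, Mauras and Yoshida [7] and, with coverage functions, of Feldman, Norouzi-Fard, Svensson and Zenklusen [5]. Those results concern a single objective under a memory limit. We use a product-measure version of this idea, and tune its density separately for the two objectives.

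Abdi et al. [1] give unconditional coverage-based bounds for the submodular secretary problem, where arrivals are in random order. They adapt a construction from 2026 work of Udwani and Wajc on online welfare maximization. We know that work only through [1], and we claim no priority for the single-objective case $\beta=0$ of our theorem.

## 2 Bi-Objective Online Submodular Welfare Maximization

### 2.1 Model and Overview

There is a finite set $A$ of agents and a finite set $I$ of items. Agent $a$ has nonnegative monotone submodular valuations $f_a$ and $g_a$ on subsets of $I$. An allocation $S=(S_a)_{a\in A}$ consists of disjoint bundles, and its two welfares are
$$F(S)=\sum_a f_a(S_a),\qquad G(S)=\sum_a g_a(S_a).$$
Let $F^*$ and $G^*$ be their separate maxima over all allocations.

Items arrive one at a time, and each is irrevocably assigned or discarded. As in [10], the algorithm knows the valuations only on the items that have arrived, and the input is fixed before the algorithm tosses its coins. For $\alpha,\beta\ge0$, the algorithm is *$(\alpha,\beta)$-competitive* if, on every input, its allocation satisfies $\mathbb E F(S)\ge\alpha F^*$ and $\mathbb E G(S)\ge\beta G^*$.

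In a *coverage* valuation, each item covers a subset of a finite weighted universe, and a bundle is worth the total weight that it covers. Our hardness proof lets the algorithm see these subsets when the item arrives. Weights are only a convenience (Remark 2.5).

Here is the idea for a single objective, stated informally. Items come in rounds, and in each round every agent has one secret *key* item. Every item covers a $1-q$ fraction of what remains of the agent's universe. When the round ends, the part covered by the key is withdrawn from all future items. An offline allocation hands out the keys and covers almost everything. An online algorithm rarely finds a key, and after $t$ rounds an average agent holds $t$ items. It therefore misses a $q^t$ fraction of the part withdrawn in round $t$, which has weight about $(1-q)q^t$. The total loss is about $(1-q)\sum_t q^{2t}$, which tends to $1/2$ as $q\to1$.

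For two objectives, we let two groups of agents compete for the items. If the groups receive fractions $p$ and $1-p$ of the items, the exponent $2t$ becomes $(1+p)t$ for one group and $(2-p)t$ for the other. We give the groups different values of $q$ so that, at the target ratios, their losses decay at the same rate. This is why a single inequality gives the exact answer.

### 2.2 Algorithm for Two Objectives

The rule and its analysis are those of [3], in condensed form. When an item arrives, toss a fresh coin. With probability $p$, give the item to an agent with the largest marginal $f$-value for it. Otherwise, give it to an agent with the largest marginal $g$-value.

**Theorem 2.1** ([3]). *For every $p\in[0,1]$, this rule is $(\frac p{1+p},\frac{1-p}{2-p})$-competitive.*

*Proof.* Let $m_i\ge0$ be the largest marginal $f$-value of item $i$ on arrival, given the current bundles. It is determined before the coin for $i$ is tossed, and $F$ never decreases. Hence the final allocation $S$ satisfies $\mathbb E F(S)\ge p\,\mathbb E\sum_i m_i$.

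Let $S^*$ maximize $F$. By monotonicity and submodularity,
$$f_a(S_a^*)\le f_a(S_a\cup S^*_a)\le f_a(S_a)+\sum_{i\in S^*_a}m_i .$$
Summing over agents gives $F^*\le F(S)+\sum_i m_i$, so $pF^*\le(1+p)\,\mathbb EF(S)$. The same argument applies to $G$ with $1-p$ in place of $p$. $\square$

### 2.3 Hardness for Two Objectives

Fix $\alpha,\beta\in[0,1)$, a number $q\in(0,1)$, and positive integers $n$ and $T$. Put
$$C=\frac1{1-\alpha}+\frac1{1-\beta}.$$

**Agents.** There are two disjoint groups $A_f$ and $A_g$, each of $n$ agents. Set $c_a=\frac1{1-\alpha}$ for $a\in A_f$ and $c_a=\frac1{1-\beta}$ for $a\in A_g$. Thus $1\le c_a\le C$ and $\sum_a c_a=nC$. Let $q_a=q^{1/c_a}$.

**Items.** The items arrive in a fixed order, in rounds $I_1,\dots,I_T$ of $n$ items each. Independently for each round $t$ and each group, choose a uniformly random bijection from the group to $I_t$. The item $o_{a,t}$ matched to agent $a$ is its *key* in round $t$. Write $O_a=\{o_{a,1},\dots,o_{a,T}\}$.

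**Valuations.** The universe of agent $a$ consists of all sets $R\subseteq I$. It is weighted by the probability distribution in which each item is absent from $R$ independently with probability $q_a$. An item $i\in I_t$ covers
$$\{R:\ i\in R\ \text{ and }\ o_{a,1},\dots,o_{a,t-1}\notin R\}.\tag{1}$$
Let $v_a(X)$ be the weight covered by a bundle $X$. Agents in $A_f$ have $(f_a,g_a)=(v_a,0)$, and agents in $A_g$ have $(f_a,g_a)=(0,v_a)$.

**Lemma 2.2.** *For every choice of keys and every agent $a$, we have $v_a(O_a)\ge1-q^{T/C}$. Moreover, if a bundle $X$ has $\ell_t$ items in the first $t$ rounds, for $t=1,\dots,T$, then*
$$c_a\bigl(1-v_a(X)\bigr)\ \ge\ (1-q)\sum_{t=1}^T q^{(t+\ell_t)/c_a}-|X\cap O_a|.\tag{2}$$

*Proof.* If $R$ contains a key of $a$, then the earliest such key covers $R$. So $v_a(O_a)\ge 1-q_a^T\ge1-q^{T/C}$.

For each $t$ with $o_{a,t}\notin X$, consider the event that $R$ contains $o_{a,t}$, but contains no earlier key of $a$ and no item of $X$ from the first $t$ rounds. Its probability is at least $(1-q_a)q_a^{t+\ell_t}$. On this event $X$ does not cover $R$: the items of $X$ up to round $t$ are not in $R$, and the later ones fail (1) because $o_{a,t}\in R$. The events are disjoint, since they specify different earliest keys. Therefore
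$$1-v_a(X)\ge(1-q_a)\sum_{t:\,o_{a,t}\notin X}q^{(t+\ell_t)/c_a}.$$
Multiply by $c_a$ and use Bernoulli's inequality, $c_a(1-q_a)\ge1-q_a^{c_a}=1-q$. The sum omits $|X\cap O_a|$ terms, each at most $1$, so (2) follows. $\square$

**Theorem 2.3.** *Let $\alpha,\beta\in[0,1)$. If a randomized online algorithm, with any running time, is $(\alpha,\beta)$-competitive on all inputs with coverage valuations, then*
$$\frac1{1-\alpha}+\frac1{1-\beta}\le3.$$

*Proof.* As in Yao's principle [12], run the algorithm on the random input above. Let $S$ be its allocation. We bound the expectation of the weighted loss
$$L=\sum_a c_a^2\bigl(1-v_a(S_a)\bigr)$$
from both sides.

*Upper bound.* Within a group the bundles $O_a$ are disjoint, so Lemma 2.2 gives $F^*,G^*\ge n(1-q^{T/C})$ for every choice of keys. By competitiveness,
$$\mathbb EL\ \le\ \frac{n(1-\alpha+q^{T/C})}{(1-\alpha)^2}+\frac{n(1-\beta+q^{T/C})}{(1-\beta)^2}\ \le\ nC+nC^2q^{T/C}.\tag{3}$$

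*Lower bound.* By (1), everything the algorithm sees through round $t$ depends only on the keys of earlier rounds. Conditioned on its assignments in round $t$, each key $o_{a,t}$ is therefore still uniform in $I_t$. The conditional expected number of agents who receive their key in this round is $\sum_a|S_a\cap I_t|/n\le1$. Hence
$$\mathbb E\sum_a|S_a\cap O_a|\le T.\tag{4}$$

Let $\ell_{a,t}$ be the number of items that $a$ receives in the first $t$ rounds. There are $2n$ agents, and these rounds contain $nt$ items, so $\sum_a(t+\ell_{a,t})\le3nt$. The AM–GM inequality with weights $c_a/(nC)$ gives
$$\sum_a\frac{c_a}{nC}\,q^{(t+\ell_{a,t})/c_a}\ \ge\ q^{\sum_a(t+\ell_{a,t})/(nC)}\ \ge\ q^{3t/C}.\tag{5}$$
Apply (2) with $X=S_a$, multiply by $c_a$, and sum over agents. Using (4), (5) and $c_a\le C$, we obtain
$$\mathbb EL\ \ge\ nC(1-q)\sum_{t=1}^Tq^{3t/C}-CT.\tag{6}$$

*Comparison.* Combining (3) and (6) and dividing by $nC$,
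$$(1-q)\sum_{t=1}^Tq^{3t/C}\ \le\ 1+Cq^{T/C}+\frac Tn.\tag{7}$$
Letting $n\to\infty$ and then $T\to\infty$ gives
$$\frac{(1-q)\,q^{3/C}}{1-q^{3/C}}\le1 .$$
As $q\to1$, the left side tends to $C/3$. Thus $C\le3$. $\square$

Theorems 2.1 and 2.3 match exactly. If $C\le3$, then $p=\frac{\alpha}{1-\alpha}$ lies in $[0,1]$, and it satisfies $\alpha=\frac p{1+p}$ and $\beta\le\frac{1-p}{2-p}$. We now recover the hardness theorem of [3] in its original form.

**Corollary 2.4.** *For every $\gamma\in[0,1]$, no randomized online algorithm is $(\alpha,\beta)$-competitive with $\alpha>\frac{1/2+\gamma^2/6}{1+\gamma^2}$ and $\beta>\gamma\alpha$, even for coverage valuations.*

*Proof.* Take an $(\alpha,\beta)$-competitive algorithm. Lowering either ratio preserves competitiveness, so Theorem 2.3 first gives $\alpha,\beta\le\frac12$. It then gives
$$\alpha\le\frac12-\frac{\beta}{2(2-3\beta)}\le\frac12-\frac{3\beta^2}2,$$
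where the second step uses $3\beta(2-3\beta)\le1$. If $\beta>\gamma\alpha$, it follows that
$$(1+\gamma^2)\alpha\le\alpha+\gamma\beta\le\frac12+\frac{\gamma^2}6-\frac{(3\beta-\gamma)^2}6\le\frac12+\frac{\gamma^2}6.\qquad\square$$

Theorem 2.3 is strictly stronger than the corollary. For example, it excludes $(\alpha,\beta)=(0.44,0.2)$, which the corollary allows.

**Remark 2.5.** Both hardness statements hold for unweighted coverage valuations given explicitly. Suppose $C>3$, and lower $\alpha,\beta$ to nonnegative rationals for which this still holds. Let $d$ be a common denominator. Take $q=r^d$ with $r<1$ rational and close to $1$, and fix $T$ and $n$ so that (7) fails. Every $q_a$ is now rational, and so is every weight. Scale all weights by one common factor to make them integers, and replace each universe element by that many copies.

This yields a finite family of unweighted inputs, depending only on $(\alpha,\beta)$, such that every algorithm fails on at least one of them. If descriptions must have size polynomial in the number of items, as in [10], append items that cover nothing.

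## 3 Conclusions

For two monotone submodular objectives, adversarial arrivals and an unrestricted number of agents, the randomized greedy rule of [3] attains every achievable pair of competitive ratios. The obstacle is lack of information about the future, so the proof needs no offline inapproximability result such as [4] or [8]. Our instance uses general coverage valuations. It does not settle the remaining gaps for the weighted matching and budgeted allocation special cases that [3] also studies.
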